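\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbf{T}}
\def\Ee{\mathcal{E}}
\def\Ll{\mathcal{L}}
\def\supp{\operatorname{supp}}

\begin{document}
\begin{frontmatter}

\title{The critical cell size in coarse graining of lattice systems
with Kac interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work we determine how large the cells of a coarse-grained lattice gas
can be before the exact coarse-grained Hamiltonian ceases to exist. For a
smooth radial potential $V$ of large finite range $L$, in dimension $d\ge2$,
the critical side length at low temperature is asymptotic to
$L\sqrt{48/(\beta\kappa)}$, where $\kappa=\sup|\xi|^2\hat V(\xi)$. From this
size up to a small multiple of $L\beta^{-1/3}$, the block-spin image of every
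infinite-volume Gibbs measure is non-Gibbsian, and microscopic reconstruction
can be exponentially slow. For smaller cells the image is Gibbsian and
reconstruction has a uniform spectral gap. The transition is caused by an
ordering of the dipole moments of the cells, which the block spins do not record.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The purpose of this work is to find out how far a lattice system with
long-range interactions can be coarse grained. Consider a lattice gas with a Kac
potential of range $L$. Divide the lattice into cells of side $q$, and let $\eta$
record the number of particles in each cell. The Gibbs measure factorizes as
\[
 \mu(d\sigma)=\bar\mu(d\eta)\,\nu_\eta(d\sigma).
\]
The multilevel coarse-grained Monte Carlo method of Kalligiannaki, Katsoulakis,
Plech\'a\v{c} and Vlachos \cite{KKPV} samples an approximation of the first
factor and then reconstructs $\sigma$ from $\eta$. Its cost falls as $q$ grows,
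but those authors attribute the failure of one coarse simulation of nanopatterns
to over-coarsening. We ask whether over-coarsening is only a gradual loss of
accuracy, or whether at a definite cell size the object being approximated, the
exact Hamiltonian of $\bar\mu$, ceases to exist.

There is such a size. At low temperature it is asymptotic to
\begin{equation}\label{qc}
 q_c=L\sqrt{\frac{48}{\beta\kappa}},\qquad
 \kappa=\sup_{\xi\in\R^d}|\xi|^2\hat V(\xi),
\end{equation}
where $\hat V(\xi)=\int V(z)e^{-i\xi\cdot z}dz$. The main task is to prove that
the Gibbs property fails above $q_c$. The argument has three steps.
\begin{enumerate}
\item Once $\eta$ is fixed, the leading degree of freedom of a cell is its
dipole moment. In half-filled cells the dipoles become linearly unstable at
$q_c$. The instability occurs on a whole sphere of wave vectors, so it does not
by itself give long-range order.
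\item Full and empty cells are exactly rigid. We use them to carve out a finite
island of half-filled cells that has just two stable states and signals its state
along four arms. This is possible arbitrarily close to $q_c$.
\item A periodic array of islands behaves like an antiferromagnet at very low
temperature. Its phase can be selected by arbitrarily distant block spins and
read off at a single cell.
\end{enumerate}

The exact Hamiltonian was constructed by a cluster expansion in
\cite[Theorem~2.4]{KPRT}, under the condition that $q^d\beta q/L$ is small.
Short-range terms were added in \cite{KPRT2}. Block spins with $q\ll L$ are also
a basic tool in the theory of Kac phase transitions \cite{BZ,LMP}. For the
nearest-neighbour Ising model, van Enter, Fern\'andez and Sokal \cite{EFS} proved
that averaging over blocks of even size is non-Gibbsian at sufficiently low
temperature, while \cite{BCO} proves Gibbsianness under strong mixing. We follow
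the scheme of \cite{EFS}: find a hidden phase transition, select a phase, and
detect it. Gibbs--non-Gibbs transitions for Kac interactions have been analysed
for single-site transformations in \cite{FHM,JK}, with sharp thresholds in
\cite{JK}. There the range is comparable to the size of the system, and
Gibbsianness refers to a limit of finite-volume kernels. Here $L$ is finite, the
volume is infinite, and Gibbsianness has its usual meaning. We know of no earlier
matching bounds for block averaging in this setting.

Below $q_c$ we use the discrete Bochner method of \cite{BCDP}, which was recently
applied to spectral conditions for Glauber dynamics in \cite{Wang}. For
conservative dynamics, the spectral condition of \cite{BBD} requires, in our
normalization, that $\beta$ times the width of the spectrum be less than $2$. For
Kac couplings we need only that $\beta$ times the top of the spectrum be less
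than $4$. This constant is needed for the two bounds to meet.

Section~\ref{setting} fixes the notation and Section~\ref{results} states the
results. Section~\ref{above} proves the failure of the Gibbs property.
Section~\ref{morse} evaluates \eqref{qc} for the nanopattern model of
\cite{KKPV}. The estimates below the threshold are proved in the Appendix.

\section{Lattice gases, block spins and reconstruction}\label{setting}

Let $d\ge2$ and $\sigma\in\{0,1\}^{\Z^d}$. The pair potential is
$J(x)=L^{-d}V(x/L)$, where $V\in C^3(\R^d)$ is radial and the unit ball is the
smallest ball containing its support. No sign condition is imposed. The cells
$C_k$, $k\in\Z^d$, are cubes of side $q\le L$, and
\[
 Q=q^d,\qquad a=q/L,\qquad (\T\sigma)(k)=\sum_{x\in C_k}\sigma(x).
\]
Let $\Lambda$ be a finite union of cells and let $\sigma=\zeta$ outside $\Lambda$.
The energy is
\[
 H(\sigma)=-\frac12\sum_{(x,y)\notin\Lambda^c\times\Lambda^c}
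 J(x-y)\sigma(x)\sigma(y)+h\sum_{x\in\Lambda}\sigma(x).
\]
The terms $x=y$ only shift the constant field $h$. The \emph{reconstruction
measure} $\nu_\eta$ is the probability measure proportional to $e^{-\beta H}$ on
$\{\T\sigma=\eta\}$. The \emph{exact coarse-grained Hamiltonian}
$\bar H^\zeta_\Lambda$ is defined by letting
$e^{-\beta\bar H^\zeta_\Lambda(\eta)}$ be the uniform average of $e^{-\beta H}$
over that set.

For $\eta(k)<Q$, let $\partial_k\bar H$ be the change of $\bar H$ when $\eta(k)$
increases by one. Counting the ways of adding a particle gives
\begin{equation}\label{add}
\begin{gathered}
 e^{-\beta\partial_k\bar H^\zeta_\Lambda(\eta)}
 =e^{\beta(J(0)/2-h)}\,\nu_\eta(w_k),\\
 w_k=\frac1{Q-\eta(k)}\sum_{x\in C_k}(1-\sigma(x))\,e^{\beta(J*\sigma)(x)}.
\end{gathered}
\end{equation}
Given $\zeta$ and the other block spins in $\Lambda$, the odds of $\eta(k)=n+1$
against $\eta(k)=n$ are
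$\frac{Q-n}{n+1}e^{-\beta\partial_k\bar H^\zeta_\Lambda}$.

Let $\mu$ be an infinite-volume Gibbs measure and $\bar\mu=\mu\circ\T^{-1}$.
The conditional probabilities of $\eta(k)$ given all other block spins are
bounded away from zero. We call $\bar\mu$ \emph{Gibbsian} if they have continuous
versions. By the Kozlov--Sullivan theorem, this is equivalent to $\bar\mu$ being a
Gibbs measure for a uniformly absolutely summable interaction; see \cite{EFS}.

The natural sampler for $\nu_\eta$ moves each particle to each vacant site of its
own cell at rate $Q^{-1}e^{-\beta\Delta H/2}$, where $\Delta H$ is the change of
energy. We denote its spectral gap by $\gamma$. Finally, we set
$W=-\nabla^2V$ and
\[
 \lambda=\sup\Big\{\langle u,J*u\rangle:\ \|u\|_{\ell^2}\le1,\
 \sum_{x\in C_k}u(x)=0\text{ for all }k\Big\}.
\]
Convolution with the matrix $W$ has symbol $\xi\xi^{T}\hat V(\xi)$, so the top of
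its spectrum is $\kappa$.

\section{The critical cell size}\label{results}

Our main result concerns cells larger than $q_c$.

\begin{thm}\label{main}
Assume $\kappa>0$ and let $\delta>0$. There are $\varepsilon,c>0$, depending only
on $d,V,\delta$, such that the following holds whenever
\[
 \beta a^2\kappa\ge48+\delta
 \qquad\text{and}\qquad
 \beta a\,(a^2+Q^{-1})\le\varepsilon .
\]
\begin{enumerate}
\item[i)] For every $h$ and every Gibbs measure $\mu$, the measure $\bar\mu$ is
not Gibbsian.
\item[ii)] For some $\Lambda,\zeta,\eta$ we have
$\gamma\le\exp\{-cL^d/(\beta a^2)\}$.
\end{enumerate}
\end{thm}

The next theorem, proved in the Appendix, shows that the constant $48$ cannot be
lowered.

\begin{thm}\label{below}
We have $\lambda\le\frac{a^2}{12}(\kappa+C_0a)$ with $C_0=C_0(d,V)$. Given
$\beta,\delta>0$, there are $L_0,c,C>0$ such that the following holds for
$L\ge L_0$, $q\le L$ and $\beta\lambda\le4-\delta$.
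\begin{enumerate}
\item[i)] $\gamma\ge c$ for all $\Lambda,\zeta,\eta$.
\item[ii)] If $\Lambda$ contains all sites within distance $R\ge L$ of $C_k$,
then
\[
 |\partial_k\bar H^\zeta_\Lambda(\eta)-\partial_k\bar H^{\zeta'}_\Lambda(\eta)|
 \le CL^de^{-cR/L}\quad\text{for all }\eta,\zeta,\zeta'.
\]
Hence $\bar\mu$ is Gibbsian for every $h$ and every $\mu$.
\end{enumerate}
\end{thm}

\begin{cor}
Assume $\kappa>0$, and let $q_*(\beta,L)$ be the smallest $q$ for which $\bar\mu$
fails to be Gibbsian. For every $h$ and every choice of $\mu$,
\[
 \lim_{\beta\to\infty}\limsup_{L\to\infty}
 \Big|\frac{q_*(\beta,L)}{q_c}-1\Big|=0 .
\]
\end{cor}

\begin{proof}
Fix $s<1$. If $q\le sq_c$ and $\beta$ is large, then $\beta\lambda\le4s$, so
Theorem~\ref{below} applies for large $L$. If $s>1$ and $q=\lceil sq_c\rceil$,
then $\beta a^3=O(\beta^{-1/2})$, and $\beta a/Q\to0$ as $L\to\infty$. So
Theorem~\ref{main} applies.
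\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The error estimates in \cite{KKPV,KPRT} are expressed through $\beta q/L$.
At the threshold this quantity is of order $\sqrt\beta$. The existence of the
exact Hamiltonian is governed by $\beta(q/L)^2$ instead.
\item The discontinuity is large: the proof gives a jump of at least $cL/q$ in
$\beta\partial_k\bar H$. It occurs for odd as well as even $q$.
\item The hypothesis $\kappa>0$ is necessary. If $\hat V\le0$ then $\lambda=0$,
and Theorem~\ref{below} applies at every temperature.
\end{enumerate}

\section{Dipole ordering in the constrained system}\label{above}

We prove Theorem~\ref{main} by means of three lemmata. Fix
$b=(48+\delta)/(48\kappa)$, so that $b\kappa>1$. Consider any sequence of
parameters with $\beta a^2\ge48b$ and $\beta a(a^2+Q^{-1})\to0$. It suffices to
prove i) and ii) far along this sequence, with $c$ independent of the sequence.
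Unless stated otherwise, $o(\cdot)$ refers to this limit. Put
\[
 \vartheta=\frac{48b}{\beta a^2}\le1,\qquad N=\vartheta L^d .
\]
Then $a=o(\vartheta)$ and $\vartheta aQ\to\infty$. In particular $a\to0$, while
$Q$, $N/Q$ and $aN$ tend to infinity.

\subsection{Reduction to dipoles}

Write $s=2\sigma-1$. For fixed $\eta$, the exponent $-\beta H$ equals
$\frac\beta8\sum J(x-y)s(x)s(y)$ up to a constant. Group the cells into cubic
\emph{blocks} of $2^d$ cells. The sites of a block $G$ with centre $Lz_G$ are
written $x=Lz_G+qt_x$. We use three kinds of block:
\begin{itemize}
\item \emph{active}: every cell holds $\lfloor Q/2\rfloor$ particles;
\item \emph{inert}: full and empty cells form a checkerboard;
\item \emph{polarized}: the cells on one side of a coordinate hyperplane through
the centre are full, and the others are empty.
\end{itemize}
In every case $|\sum_Gs(x)|\le2^d$. Define
\[
 P_G=\frac{\sqrt{12}}N\sum_{x\in G}t_x\,s(x),\qquad
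 P=\sum_GP_G\,\delta_{z_G},\qquad \phi_P=-\nabla V*P,
\]
where the last convolution includes the scalar product. Thus
$\nabla\phi_P=W*P$. Since $d\ge2$, inert blocks have $P_G=0$. Polarized blocks
have $P_G=\pm\sqrt3\,(2^dQ/N)\,e_i$.

Expand $V(z_G-z_{G'}+a(t_x-t_y))$ to second order and sum against $s(x)s(y)$.
The terms that do not involve both $t_x$ and $t_y$ contribute $O(aQ)$, and the
remainder contributes $O(a^3Q^2)$. Hence, uniformly in the configuration,
\begin{equation}\label{pair}
 \frac\beta4\sum_{x\in G,\,y\in G'}J(x-y)s(x)s(y)
 =Nb\,P_G\cdot W(z_G-z_{G'})P_{G'}+o(Qa^d).
\end{equation}
Each block interacts with $O(a^{-d})$ others. So if $G$ ranges over $O(N/Q)$
blocks, the total error is $o(N)$. A first-order expansion gives
$(J*s)(x)=a\vartheta\,\phi_P(x/L)/\sqrt{12}+O(a^2+Q^{-1})$, and therefore
\begin{equation}\label{field}
 \beta(J*\sigma)(x)=\frac\beta2\sum_yJ(y)
 +\frac{4\sqrt3\,b}{a}\big(\phi_P(x/L)+o(1)\big).
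\end{equation}

Let
\[
 \Psi(E)=\int_{[-\frac12,\frac12]^d}\log\cosh(\sqrt{12}\,t\cdot E)\,dt,
 \qquad E\in\R^d,
\]
and let $I$ be its Legendre transform. The function $\Psi$ is smooth, even,
strictly convex and Lipschitz. It is smaller than $|E|^2/2$ for $E\ne0$, and its
Taylor series is $|E|^2/2$ minus a positive quartic form, plus higher-order
terms. Hence $I(p)>|p|^2/2$ for $p\ne0$, $I(p)=|p|^2/2+O(|p|^4)$ near $0$, and
$I=\infty$ outside a bounded set.

For a compactly supported density $\chi:\R^d\to[0,1]$, define
\[
 F_\chi(p)=\int\chi\,I(p)\,dz-\frac b2\langle\chi p,W*(\chi p)\rangle .
\]
Functions $p$ are identified if they agree $\chi\,dz$-almost everywhere. The
functional $F_\chi$ is even, and its sublevel sets are weakly compact. A set
$\mathcal D$ of blocks \emph{realizes} $\chi$ if its centres lie within $o(1)$ of
$\supp\chi$ and
\[
 \frac{2^dQ}{N}\sum_{G\in\mathcal D}\delta_{z_G}\to\chi\,dz\quad\text{weakly}.
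\]
Such sets exist because $\vartheta\le1$ and $N/Q\to\infty$.

\begin{lem}\label{ldp}
Let $\mathcal D$ realize $\chi$ and consist of active blocks. Give its
configurations the weight $\exp\{\frac{Nb}2\langle P,W*P\rangle+o(N)\}$, with a
uniform error. Then $P$ satisfies a large deviation principle in the weak
topology, with speed $N$. The rate is $F_\chi(p)-\min F_\chi$ at
$P=\chi p\,dz$, and is infinite at all other measures.
\end{lem}

\begin{proof}
Start with the uniform law, under which the cells are independent. In one cell,
measure $t_x$ from the centre of that cell; this changes $\sum t_xs(x)$ by
$O(1)$. Tilt independent fair spins by $\exp\{\sqrt{12}\,E\cdot\sum t_xs(x)\}$.
The particle number is then unimodal, and it is symmetric about $Q/2$ by the
reflection $t\mapsto-t$. So it equals $\lfloor Q/2\rfloor$ with probability at
least $1/(Q+1)$, both before and after tilting. The logarithmic moment generating
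function of the constrained cell is therefore $Q(\Psi(E)+o(1))$, locally
uniformly in $E$. For continuous $E$ this gives
\[
 N^{-1}\log\mathbb E\,e^{N\int E\cdot dP}\to\int\chi\,\Psi(E)\,dz .
\]
The limit is finite and G\^ateaux differentiable, and $P$ stays in a weakly
compact set. Under these conditions the abstract G\"artner--Ellis theorem
\cite[Corollary~4.6.14]{DZ} gives a large deviation principle whose rate is the
Legendre transform of the limit, namely $\int\chi I(p)$. Varadhan's lemma adds
the weakly continuous quadratic term.
\end{proof}

A similar principle for diluted Kac--Potts models is used in \cite{JK}.

\subsection{An island with two states}

\begin{lem}\label{island}
There are a density $\chi$, four points $z_j^\pm\notin\supp\chi$ $(j=1,2)$, a
point $z_0$ and vectors $\ell_1,\ell_2$ with the following properties.
\begin{enumerate}
\item[a)] $F_\chi$ has exactly two minimizers $\pm\bar p$. Put
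$\bar\phi=\phi_{\chi\bar p}$ and $\bar E=b\nabla\bar\phi$. Then
$\bar\phi(z_0)\ne0$, and the vectors
$\bar\pi_j^\pm=\nabla\Psi(\bar E(z_j^\pm))$ have $\ell^1$-norm less than $1$.
\item[b)] Let $X=\supp\chi\cup\{z_0,z_1^\pm,z_2^\pm\}$. The translates
$X+i_1\ell_1+i_2\ell_2$, $i\in\Z^2$, are disjoint. For some $c>0$, points in
different translates are more than $1+c$ apart, except for the translates of the
pairs $(z_j^+,z_j^-+\ell_j)$.
\item[c)] $\bar\pi_j^+\cdot W(z_j^+-z_j^--\ell_j)\,\bar\pi_j^-<0$ for $j=1,2$.
\end{enumerate}
\end{lem}

\begin{proof}
For integrable $\chi:\R^d\to[0,1]$, the operator
$T_\chi\psi=\sqrt\chi\;W*(\sqrt\chi\,\psi)$ on $L^2(\R^d;\R^d)$ is self-adjoint
and Hilbert--Schmidt. An eigenfunction with eigenvalue $\theta>0$ has the form
$\psi=\sqrt\chi\,E$, where the \emph{eigenfield} $E$ satisfies
\begin{equation}\label{eig}
 \theta E=W*(\chi E)\quad\text{on }\R^d .
\end{equation}
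Moreover $E=\nabla\phi$, where $\phi=\theta^{-1}\phi_{\chi E}$ is $C^2$ and
vanishes at infinity.

Call $\chi$ \emph{good} if the top eigenvalue of $T_\chi$ is simple and exceeds
$1/b$. Goodness is stable under $L^1$-small changes of $\chi$. Under such changes
the normalized top eigenfield varies continuously in the supremum norm.

\medskip\noindent\emph{Step 1: a good density exists.}
Since $\kappa>1/b$, some continuous integrable $\chi:\R^d\to(0,1)$ has top
eigenvalue $\theta>1/b$. Among these densities choose one for which the
multiplicity is smallest. Suppose that there are two orthonormal top
eigenfunctions $\psi_i=\sqrt\chi\,\nabla\phi_i$.

Replace $\chi$ by $\chi e^{2tg}$, with $g$ continuous and compactly supported. On
the top eigenspace, the first-order perturbation is the form
$2\theta\int g\,\psi\cdot\psi'$. It must be a multiple of the identity for every
$g$, since otherwise the multiplicity would drop. Hence $v_i=\nabla\phi_i$
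satisfy $|v_1|=|v_2|$ and $v_1\cdot v_2=0$ everywhere. Differentiating, with
$H_i=\nabla^2\phi_i$, we get $H_1v_1=H_2v_2$ and $H_1v_2=-H_2v_1$. Thus
\[
 v_1\cdot H_1v_1+v_2\cdot H_1v_2=0 .
\]
(For such constraints on functions with a conjugate, see \cite{BE}.) On the open
set where $H_1$ is definite we would have $v_1=0$, and hence $H_1=0$. So that set
is empty.

On the other hand, we may assume that $\phi_1$ is positive somewhere. On a large
ball, and for small $t>0$, the function $\phi_1+t|z|^2$ has an interior maximum.
There $H_1$ is negative definite, a contradiction. So $\chi$ is good, and it stays
good after truncation to a large ball.

\medskip\noindent\emph{Step 2: the field leaves the support.}
Let $\theta(t)$ be the top eigenvalue for
$\chi_t=\chi\mathbf 1_{\{z\cdot e_2\le t\}}$. It is continuous and nondecreasing,
and it goes from $0$ to the top eigenvalue of $T_\chi$. Choose $t$ so that
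$\theta(t)$ exceeds $1/b$ and lies strictly between the two largest eigenvalues
of $T_\chi$. By the min--max principle $\chi_t$ is good. Its eigenfield cannot
vanish on all of $\{z\cdot e_2>t\}$, since then \eqref{eig} would make
$\theta(t)$ an eigenvalue of $T_\chi$.

After a translation we therefore have a good density, the \emph{core}, with
$E(0)\ne0$. Its support lies in $\{|z|\le R,\ z\cdot e_2\le-\delta_1\}$ for some
integer $R\ge1$ and some $\delta_1>0$.

\medskip\noindent\emph{Step 3: arms.}
We need two facts about $W$.

First, if $u\ne0$, then $W(\cdot)u$ does not vanish identically near any unit
vector $e$. Otherwise $V$ would be affine along short segments parallel to $u$
near $e$. Each such segment can be extended to leave the unit ball, so $V$ would
vanish near $e$. This contradicts the assumption on the support of $V$.

Second, for $u,u'\ne0$ the function $u\cdot W(\cdot)u'$ is even, has integral
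zero, and is not identically zero, as its Fourier transform shows. So it is
negative at some $y$ with $y\cdot e_j>0$. By compactness there is $\delta_0>0$,
independent of $u,u',j$, such that $y$ can be chosen with
$y\cdot e_j\ge\delta_0$.

Let $\delta_2=\min\{\delta_0,\delta_1,1\}/10$ and $A=10(R+3)$. In the plane of
$e_1,e_2$ consider the lattice points
\[
 \{(0,0)\}\ \cup\ \{(m,1):|m|\le A\}\ \cup\ \{(R+2,m):|m|\le A\}.
\]
With nearest-neighbour edges they form a tree rooted at the origin. It has four
ends other than the root. Non-adjacent vertices are at least $\sqrt2$ apart.

We assign to each vertex $n$ a point $y_n$ within $\delta_2$ of $n$, beginning
with $y_0=0$, while keeping $E(y_n)\ne0$ at all assigned points. Process the
vertices other than the four ends, parents before children. For each child $n'$
of $n$, the first fact lets us choose $y_{n'}-y_n$ arbitrarily close to $n'-n$,
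with
\[
 W(y_{n'}-y_n)E(y_n)\ne0 .
\]
Now add to $\chi$ the indicator of a ball $B$ about $y_n$, of radius less than
$\delta_2$. If $B$ is small enough, the density remains good and the new
eigenfield remains nonzero at the earlier points. The core and the earlier balls
are more than $1$ away from $y_{n'}$. So by \eqref{eig} the new eigenfield
satisfies
\[
 \theta E(y_{n'})=\int_BW(y_{n'}-y)E(y)\,dy\ne0
\]
for small $B$. This completes the induction. Let $z_j^\pm$ be the point assigned
to the end in direction $\pm e_j$. Write $\theta$ and $E_0$ for the final
eigenvalue and eigenfield.

\medskip\noindent\emph{Step 4: two minimizers.}
Multiply $\chi$ by $(1+\alpha)/(b\theta)$, which is less than $1$ for small
$\alpha\ge0$. The free energy becomes a positive multiple of
\[
 \int\chi I(p)-\frac{1+\alpha}{2\theta}\langle\chi p,W*(\chi p)\rangle .
\]
For $\alpha=0$ its only minimizer is $p=0$. For $\alpha>0$ its minimum is
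negative, as a small multiple of $E_0$ shows. By convexity of $I$, every
minimizer satisfies $p=\nabla\Psi(E)$, where
\begin{equation}\label{EL}
 E=\frac{1+\alpha}{\theta}\,W*\big(\chi\nabla\Psi(E)\big).
\end{equation}
As $\alpha\downarrow0$ the minimizers tend weakly to zero, so $E\to0$ uniformly.

Consider \eqref{EL} in $C(\supp\chi;\R^d)$. Its linearization at
$(\alpha,E)=(0,0)$ is Fredholm of index zero, with kernel spanned by $E_0$. Its
range is $\{f:\int\chi E_0\cdot f=0\}$, which does not contain $E_0$. By the
Crandall--Rabinowitz theorem \cite{CR}, the nonzero solutions near $(0,0)$ form
one smooth curve $(\alpha(t),\,tE_0+O(t^2))$. Pairing \eqref{EL} with $\chi E_0$
gives
\[
 \int\chi E_0\cdot E=(1+\alpha)\int\chi E_0\cdot\nabla\Psi(E).
\]
The quartic term of $\Psi$ is negative, so $\alpha(t)=c't^2+O(t^3)$ with $c'>0$.
For small $\alpha>0$ there are thus exactly two small nonzero solutions. By
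symmetry they are $\pm\bar E$, and they give the two minimizers.

For small $\alpha$, the field $\bar E$ is small, and it is nonzero at $0$ and at
the four points $z_j^\pm$. Since $\nabla\bar\phi(0)\ne0$, there is $z_0$ near $0$
with $\bar\phi(z_0)\ne0$. This proves a), and shows that $\bar\pi_j^\pm\ne0$.

\medskip\noindent\emph{Step 5: periods.}
By the second fact, choose $g_j$ with $g_j\cdot e_j\ge\delta_0$ and
$\bar\pi_j^+\cdot W(g_j)\bar\pi_j^-<0$. Then $|g_j|<1$. Put
$\ell_j=z_j^+-z_j^-+g_j$, so that c) holds.

All points of $X$ other than $z_j^+$ have $j$-th coordinate at most
$A-1+2\delta_2$. All points of $X+\ell_j$ have $j$-th coordinate at least
$A-\delta_2+\delta_0$. The difference exceeds $1$. The same argument applies with
the roles of the two translates exchanged. This proves b) for neighbouring
translates. The other translates are much farther apart, because $X$ lies within
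$R+3$ of the cross $[-A,A]e_1\cup[-A,A]e_2$ and $|\ell_j-2Ae_j|\le2$.
\end{proof}

\subsection{A Peierls estimate}

At finite $L$ the two states of an island are not exactly symmetric. We therefore
remove contours by a translation, as Dobrushin did for antiferromagnets
\cite{Dob}. This is the reason for the sign in Lemma~\ref{island}c).

\begin{lem}\label{peierls}
Let $\rho$ be a probability measure on a finite set $\Omega$, and let
$\omega^\pm$ be two further states. Let $\tau:\Omega\to\{\pm1\}$ and
$r:\Omega\to[0,\infty)$. Let $U_1,U_2$ be functions of two states such that:
\begin{itemize}
\item $U_j(\omega^\tau,\omega^{\tau'})=-K_j\tau\tau'$ for all signs
$\tau,\tau'$, with $K_j\ge K>0$;
\item replacing an argument $\omega\in\Omega$ by $\omega^{\tau(\omega)}$ changes
$U_j$ by at most $r(\omega)$;
\item $\rho(e^{4r})\le e^{K/4}$ and
$\rho(e^{-4r}\mathbf 1_{\tau=\pm1})\ge e^{-K/4}$.
\end{itemize}
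Fix a sign $\varsigma$ and a square $\Box\subset\Z^2$ containing $0$. Outside
$\Box$ set $\omega_i=\omega^{\varsigma(-1)^{i_1+i_2}}$. Under the law proportional
to $\exp\{\sum U_j(\omega_i,\omega_{i+e_j})\}\prod_{i\in\Box}\rho(\omega_i)$,
where the sum is over the bonds meeting $\Box$,
\[
 \mathbb P(\tau(\omega_0)\ne\varsigma)\le\sum_{n\ge4}n3^ne^{-Kn}.
\]
\end{lem}

\begin{proof}
For a field of labels $\tau=(\tau_i)$, let $Z(\tau)$ be the total weight of the
configurations with these labels. For $T\subset\Box$, let $Z^T(\tau)$ be the same
sum with each $\omega_i$, $i\in T$, \emph{pinned} to $\omega^{\tau_i}$ with
a priori weight $1$. Each site has four bonds, so the hypotheses give
\begin{equation}\label{pin}
 e^{-K|T|/4}\le Z(\tau)/Z^T(\tau)\le e^{K|T|/4}.
\end{equation}

Call $i$ \emph{right} if $\tau_i=\varsigma(-1)^{i_1+i_2}$, and \emph{wrong}
otherwise. If $0$ is wrong, let $S$ be its connected cluster of wrong sites, with
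the holes filled in. The edge boundary of $S$ is dual to a cycle, of length $n$
say. There are at most $n3^n$ such sets for each $n$. Let $S^\circ$ consist of
the sites whose four neighbours, and which themselves, lie in $S$. Let
$\partial S$ be the outer vertex boundary. The sites of $S\setminus S^\circ$ are
wrong and those of $\partial S$ are right.

Define new labels by $\tau'_{i+e_1}=\tau_i$ for $i\in S^\circ$. Make all other
sites of $S$ right, and leave the labels outside $S$ unchanged. Since translation
by $e_1$ exchanges right and wrong, $\tau'_{i+e_1}=\tau_i$ holds for all
$i\in S$. In particular $S$ and $\tau'$ determine $\tau$. The right--wrong bonds
of $\tau'$ are those of $\tau$ outside $S$, together with the translates of those
inside $S$. The $n$ boundary bonds have disappeared.

Let
\[
 T=(S\setminus S^\circ)\cup(\partial S\cap\Box),\qquad
 T'=\big(S\setminus(S^\circ+e_1)\big)\cup(\partial S\cap\Box).
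\]
Both sets have at most $2n$ sites. In $Z^T(\tau)$ and $Z^{T'}(\tau')$, write each
$U_j$ as $-K_j$ times the product of the labels, plus a remainder. The remainder
vanishes on bonds with both ends pinned or outside $\Box$. The sum over the
remainders therefore splits into an inner and an outer factor. The outer factors
are identical, and the inner factors agree by translation. Hence
$Z^{T'}(\tau')\ge e^{2Kn}Z^T(\tau)$. By \eqref{pin},
$Z(\tau)\le e^{-Kn}Z(\tau')$. Summing over $\tau$ and $S$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Add to the density $\chi$ of Lemma~\ref{island} the indicators of four balls of
small volume $v$ about the points $z_j^\pm$. Call these balls the \emph{tips},
and the resulting density $\chi_v$. Choose a set of blocks realizing $\chi_v$,
and call it the \emph{island}. Round $\ell_j$ to $2a\Z^d$, and place a copy of
the island at each point $L(i_1\ell_1+i_2\ell_2)$. Let $\eta^*$ make the blocks
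of all islands active, and all other blocks inert with a fixed checkerboard.

Let $\Omega$ be the set of configurations of one island. Let $\rho$ be the law on
$\Omega$ given by the interaction of the island with itself and with the blocks
that belong to no island. By \eqref{pair}, Lemma~\ref{ldp} applies to $\rho$.

Let $\pi_j^\pm$ be $1/v$ times the total polarization of a tip, and put
\[
 Y=\big((\pi_j^\pm),\phi_P(z_0)\big),\qquad
 \bar Y=\big((\bar\pi_j^\pm),\bar\phi(z_0)\big).
\]
The vector $Y$ is bounded uniformly in $v$. Let $\tau(\omega)$ be a sign that
minimizes $|Y-\tau\bar Y|$. Given $0<\epsilon<|\bar\phi(z_0)|/2$, call $\omega$
\emph{regular} if $|Y-\tau\bar Y|<\epsilon$. We shall fix $\epsilon$ first, then
$v$, and then go far along the sequence.

\medskip\noindent\emph{Step 1: the tips follow the island.}
We claim that there is $c_\epsilon>0$ such that, for all small $v$,
\begin{equation}\label{conc}
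 \rho(\text{not regular})\le e^{-c_\epsilon vN},\qquad
 \rho(\text{regular},\ \tau=\pm1)\ge e^{-o(N)}.
\end{equation}
By Lemma~\ref{ldp} and the evenness of $F_{\chi_v}$, it is enough to show the
following. If $v\to0$ and $F_{\chi_v}(p)\le\min F_{\chi_v}+o(v)$, then the
corresponding $Y$ accumulates only at $\pm\bar Y$.

In this paragraph $o(\cdot)$ refers to $v\to0$. Put $E_p=bW*(\chi p)$. For a tip
$B$ with centre $z$, let $\pi$ be the mean of $p$ over $B$. Then
\[
 F_{\chi_v}(p)=F_\chi(p)
 +\sum_{\text{tips}}\Big(\int_BI(p)-v\,\pi\cdot E_p(z)\Big)+o(v).
\]
Taking $\bar p$ on $\supp\chi$ and the constants $\bar\pi$ on the tips gives
\[
 \min F_{\chi_v}\le\min F_\chi-v\sum_{\text{tips}}\Psi(\bar E(z))+o(v).
\]
Hence $F_\chi(p)\to\min F_\chi$. Along a subsequence, and up to a sign,
$\chi p\to\chi\bar p$ weakly. So $E_p\to\bar E$ uniformly, and the last component
of $Y$ tends to $\bar\phi(z_0)$. Jensen's inequality now gives
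\[
 \sum_{\text{tips}}\big(I(\pi)-\pi\cdot\bar E(z)+\Psi(\bar E(z))\big)\le o(1).
\]
Each term is nonnegative and lower semicontinuous in $\pi$, and it vanishes only
at $\pi=\nabla\Psi(\bar E(z))$. This proves \eqref{conc}.

\medskip\noindent\emph{Step 2: the array orders.}
Define a rigid state $\omega^+$ of the island as follows. Make all its blocks
inert, except for a suitable proportion of polarized blocks in the tips, chosen
so that $\pi_j^\pm=\bar\pi_j^\pm+o(1)$. The bound in Lemma~\ref{island}a) makes
this possible. Let $\omega^-$ be the spin flip of $\omega^+$.

By Lemma~\ref{island}b), only neighbouring islands interact, and only through
their tips. Let $U_j$ be the contribution of such a pair to
$\frac\beta8\sum J(x-y)s(x)s(y)$. By \eqref{pair}, uniformly in the two states,
\[
 U_j(\omega,\omega')=Nv^2\Big(b\,\pi_j^+(\omega)\cdot
 W(z_j^+-z_j^--\ell_j)\,\pi_j^-(\omega')+O(v^{1/d})+o(1)\Big).
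\]
Since $U_j$ is bilinear in the spins,
$U_j(\omega^\tau,\omega^{\tau'})=-K_j\tau\tau'$ holds exactly. By
Lemma~\ref{island}c), we have $K_j\ge K:=c_0v^2N$ for small $v$. Also for small
$v$, the second hypothesis of Lemma~\ref{peierls} holds with
\[
 r=C_1v^2N\,(|Y-\tau\bar Y|+\epsilon).
\]
Here $c_0,C_1>0$ depend on neither $\epsilon$ nor $v$.

We have $r\le2C_1\epsilon v^2N$ on regular states, and $r\le Cv^2N$ on all
states. Take $\epsilon\le c_0/(36C_1)$, and then take $v$ small compared with
$c_\epsilon$. Then \eqref{conc} gives the third hypothesis of
Lemma~\ref{peierls}.

Let $\eta^{\varsigma,m}$ be obtained from $\eta^*$ by putting each island
$i\notin[-m,m]^2$ into the rigid state $\omega^{\varsigma(-1)^{i_1+i_2}}$. Only
finitely many of its cells are neither full nor empty. Its reconstruction measure
is exactly the law in Lemma~\ref{peierls}. Given its neighbours, the central
island has density at most $e^{Cv^2N}$ with respect to $\rho$. So \eqref{conc}
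and Lemma~\ref{peierls} give, uniformly in $m$,
\begin{equation}\label{order}
 \nu_{\eta^{\varsigma,m}}\big(|\phi_P(z_0)-\varsigma\bar\phi(z_0)|\ge\epsilon\big)
 \le e^{-cN}.
\end{equation}

\medskip\noindent\emph{Step 3: the order is visible.}
Choose a cell $C_k$ that is not full in the block containing $Lz_0$. By
Lemma~\ref{island}b), no other island is within range of it. By \eqref{field},
$w_k$ is a constant multiple of
\[
 \exp\{4\sqrt3\,b\,a^{-1}(\phi_P(z_0)+o(1))\}.
\]
Since $aN\to\infty$, the exceptional event in \eqref{order} contributes
negligibly to its mean. As $\epsilon<|\bar\phi(z_0)|/2$, formula \eqref{add}
gives
\begin{equation}\label{jump}
 \beta\,\big|\partial_k\bar H(\eta^{+,m})-\partial_k\bar H(\eta^{-,m})\big|
 \ge c/a\qquad\text{for all }m .
\end{equation}

Now let $\mu$ be any Gibbs measure. Prescribe the block spins
$\eta^{\varsigma,m}$, except at $k$, in a sufficiently large box. This event has
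positive probability, and it fixes every microscopic spin in a surrounding layer
of width $L$. On this event, the conditional law of $\eta(k)$ is therefore
exactly the finite-volume one, whatever happens outside the box. A continuous
version would have to take this value at $\eta^{\varsigma,m}$. Both $\eta^{+,m}$
and $\eta^{-,m}$ tend to $\eta^*$, so \eqref{jump} contradicts continuity at
$\eta^*$. This proves i).

\medskip\noindent\emph{Step 4: reconstruction is slow.}
Take a single island, with all other blocks inert. Its reconstruction measure
$\nu$ satisfies \eqref{conc}, by the same proof. The variance of $\tau$ is
therefore at least $e^{-o(N)}$. One jump changes $Y$ by $o(1)$, so a jump that
changes $\tau$ joins two irregular states. The stationary flow of a jump
$\sigma\to\sigma'$ is
\[
 Q^{-1}\sqrt{\nu(\sigma)\nu(\sigma')}\le\frac{\nu(\sigma)+\nu(\sigma')}{2Q},
\]
and each state allows $O(NQ)$ jumps. Hence the Dirichlet form of $\tau$ is at
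most $CNe^{-c_\epsilon vN}$, and $\gamma\le e^{-cN}$. This proves ii).
\hfill$\square$

\section{An example from nanopattern formation}\label{morse}

In lattice units, \eqref{qc} reads $q_c^2=48/(\beta\sup|\xi|^2\hat J(\xi))$. The
two-dimensional simulations in \cite{KKPV} use
\[
 J(r)=J_0\big(e^{-(r/4.47)^2}-0.1\,e^{-(r/10)^2}\big),
\]
for which $\sup|\xi|^2\hat J\approx4.58\,J_0$. This gives $q_c\approx4.2$ for the
discs, where $\beta J_0=0.6$. It gives $q_c\approx7.2$ for the labyrinths, where
$\beta J_0=0.2$. In both cases the coarse simulation was reported to be poor at
$q=8$, and better at $q=2$ and $q=4$ respectively.

This agreement is only suggestive. The potential is not compactly supported, the
parameters are not asymptotic, and those simulations measure the error of an
approximate Hamiltonian.

\section{Conclusions}

At low temperature, coarse graining of a Kac lattice gas has a sharp limit. Below
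the cell size \eqref{qc}, the exact coarse-grained Hamiltonian is quasilocal and
reconstruction has a uniform spectral gap. In the range of
Theorem~\ref{main}, no summable interaction describes the block spins exactly,
however many multi-body terms it contains.

The threshold is determined asymptotically, as $L\to\infty$ and then
$\beta\to\infty$. We have not proved that $\beta\lambda=4$ is the exact boundary
at a fixed temperature. Nor have we treated cells larger than a small multiple of
$L\beta^{-1/3}$, or additional short-range interactions. The configuration
$\eta^*$ is specially designed, and Theorem~\ref{main} makes no claim about
typical block spins.

\appendix
\section{Proof of Theorem~\ref{below}}

\noindent\emph{The bound on $\lambda$.}
Let $u$ have zero sum in each cell. Write the sites of $C_k$ as $x=Lz_k+qt_x$,
where $Lz_k$ is its centre, and put $M_k=\sum_{C_k}t_xu(x)$. Taylor's formula
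gives
\[
 \langle u,J*u\rangle=\frac{a^2}{Q}\sum_{k,l}M_k\cdot a^dW(z_k-z_l)M_l
 +O(a^3)\|u\|^2 .
\]
The matrix $a^dW(z_k-z_l)$ differs by $O(a)$ in operator norm from convolution
with $W$, compressed to piecewise constant functions. So the double sum is at most
$(\kappa+Ca)\sum|M_k|^2$. Bessel's inequality gives
$|M_k|^2\le\frac Q{12}\sum_{C_k}u^2$, and the bound follows.

\medskip\noindent\emph{Part i).}
From now on constants may depend on $\beta$. For a possible jump $m=(x,y)$ of a
particle, let $v_m=\delta_y-\delta_x$ and
$\nabla_mf=f(\sigma+v_m)-f(\sigma)$. Its rate $c_m$ satisfies
\[
 e^{-Ca}\le Qc_m\le e^{Ca}.
\]
The generator is $\Ll f=\sum_mc_m\nabla_mf$, and the Dirichlet form is
$\Ee(f)=\frac12\nu_\eta\big(\sum_mc_m(\nabla_mf)^2\big)$. Introduce the random
vector
\[
 u=\sum_mc_m(\nabla_mf)\,v_m ,
\]
which has zero sum in each cell. For two possible jumps,
$\langle v_m,v_{m'}\rangle$ is the number of sites they share. Therefore
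\begin{equation}\label{square}
 (\Ll f)^2=\|u\|^2-\sum_mc_m^2(\nabla_mf)^2
 +\sum_{m,m'\text{ disjoint}}c_mc_{m'}\nabla_mf\,\nabla_{m'}f .
\end{equation}

Put $A_{mm'}=\beta\langle v_m,J*v_{m'}\rangle$. Two disjoint jumps span a square
of four configurations $\sigma+iv_m+jv_{m'}$, $i,j\in\{0,1\}$. Write $\nu_{ij}$
for their probabilities and $f_{ij}$ for the values of $f$. Then
\[
 \nu_{00}\,c_mc_{m'}\,e^{A_{mm'}/4}
 =Q^{-2}(\nu_{00}\nu_{01}\nu_{10}\nu_{11})^{1/4},
\]
and this weight is the same at all four corners. The products of the two outgoing
differences at the four corners add up to $(f_{11}-f_{10}-f_{01}+f_{00})^2$. So
the last sum in \eqref{square} has nonnegative mean if the factor
$e^{A_{mm'}/4}$ is inserted. Its actual mean is thus at least the mean obtained
by inserting $1-e^{A_{mm'}/4}$.

We replace this last factor by $-A_{mm'}/4$ and extend the sum to all pairs,
which gives $-\frac\beta4\langle u,J*u\rangle$. To bound the error, note that
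$|A_{mm'}|\le CL^{-d}$. For fixed $m$, the jumps with $A_{mm'}\ne0$ have total
rate at most $CL^d$, and the jumps sharing a site with $m$ have total rate at
most $C$. By the Cauchy--Schwarz inequality, the mean error is at most
$CL^{-d}\Ee(f)$. Consequently
\begin{equation}\label{bochner}
 \nu_\eta\big((\Ll f)^2\big)\ge
 \Big(1-\frac{\beta\lambda}4\Big)\nu_\eta(\|u\|^2)
 -\Big(\frac{2e^{Ca}}Q+CL^{-d}\Big)\Ee(f).
\end{equation}

If $x\in C_k$ is occupied, then $-u(x)$ is the generator of the particle at $x$,
with all other particles fixed, applied to $f$. This particle moves reversibly
among $Q-\eta(k)+1$ sites, with all rates at least $e^{-Ca}/Q$. By coupling, its
gap is at least $e^{-Ca}(Q-\eta(k)+1)/Q$. Let $\Ee_k$ be the part of $\Ee$ due to
jumps in $C_k$. Summing over the positions of the other particles gives
\[
 \nu_\eta\Big(\sum_{x\in C_k}\sigma(x)u(x)^2\Big)
 \ge e^{-Ca}\,\frac{Q-\eta(k)+1}{Q}\,\Ee_k(f).
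\]
The same argument for vacancies gives the factor $(\eta(k)+1)/Q$. Adding the two
bounds, and applying \eqref{bochner} to an eigenfunction, we obtain
\[
 \gamma\ge\Big(1-\frac{\beta\lambda}4\Big)e^{-Ca}\Big(1+\frac2Q\Big)
 -\frac{2e^{Ca}}Q-CL^{-d}.
\]
Since $a\le1$, this is bounded below by a positive constant when $q\ge q_0$ and
$L$ is large, for a suitable $q_0$. For each of the finitely many $q<q_0$, it
tends to $1$ as $L\to\infty$.

\medskip\noindent\emph{Part ii).}
We use the standard combination of a spectral gap with finite speed of
propagation; see \cite{Mar}. Suppose first that $\zeta$ and $\zeta'$ differ at
one site $y$, at distance $rL$ from $C_k$. Let $\nu,\nu'$ be the two
reconstruction measures and $S_t,S'_t$ their semigroups. Start both processes
from the same configuration, and couple them so that they exchange each pair of
sites simultaneously at the smaller of their two rates. Let $D_x(t)$ be the
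probability that they disagree at $x$.

A disagreement at $x$ can arise from an exchange with a disagreeing site of the
same cell, at rate at most $C/Q$ for each such site. It can also arise from a
difference of rates, to which each disagreement within distance $CL$ contributes
at most $CL^{-d}$ in total. Hence
\[
 \dot D_x\le\sum_{x'}\Gamma_{xx'}D_{x'}+CL^{-d}\mathbf 1_{|x-y|\le CL},
\]
where $\Gamma\ge0$ has bounded row sums and range $CL$. Gronwall's inequality
gives $D_x(t)\le CL^{-d}e^{Ct-|x-y|/L}$.

The function $w_k$ is bounded above and below by positive constants. It depends
on $O(L^d)$ sites, all within distance $L$ of $C_k$. Also $d\nu'/d\nu\le C$. By
part i),
\begin{align*}
 |\nu'(w_k)-\nu(w_k)|
 &\le\|S_t'w_k-S_tw_k\|_\infty+C\|S_tw_k-\nu(w_k)\|_{L^2(\nu)}\\
 &\le Ce^{Ct-r}+Ce^{-ct}.
\end{align*}
Taking $t$ to be a small multiple of $r$ bounds this by $Ce^{-cr}$. Changing the
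boundary condition one site at a time, and using \eqref{add}, proves the
estimate in ii).

Finally, by the DLR equations, the conditional law of $\eta(k)$ under $\bar\mu$
is an average over $\zeta$ of the finite-volume conditional laws. Their
oscillation in $\zeta$ tends to zero uniformly as $\Lambda\uparrow\Z^d$. The
conditional law is therefore almost surely a uniform limit of local functions,
and so it has a continuous version. \hfill$\square$

\end{document}
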